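# Group, Shuffle and Meet: A (2 − 1/s) Depth Law for Orthogonal GS-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-and-Shuffle ($\mathcal{GS}$) matrices are products of block-diagonal factors and fixed permutations. For $n\times n$ matrices with $b\times b$ blocks, a dense product needs $\lceil\log_b n\rceil$ factors, and the perfect shuffle attains this bound. With orthogonal blocks, density means that any one column can be prescribed. We ask how many factors are needed to prescribe any $s$ columns. For fixed $s$, any $b\ge2$ and the best permutations, the answer is $(2-1/s+o(1))\log_b n$ as $\log_b n\to\infty$. The perfect shuffle needs more than $2\log_b n-3$ factors already for $s=2$, so it is no longer optimal. If $s\le3$ and also $b\to\infty$, the same asymptotic law governs the task of mapping any $s$ orthonormal vectors to any other $s$. For two vectors and a fixed number $m\ge3$ of factors, the largest possible dimension is $\Theta(b^{(2m+1)/3})$.

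## 1. Introduction

Orthogonal fine-tuning multiplies a pretrained weight by a structured orthogonal matrix [Qiu et al., 2023; Liu et al., 2024]. Gorbunov et al. [2024] introduced $\mathcal{GS}$-matrices for this purpose. They chose the permutations to make the product dense with as few factors as possible.

Density turns out to be exactly the ability to rotate one arbitrary vector onto another. Two vectors face a new obstruction: to mix two given inputs into two given outputs, an orthogonal product needs a single block connected to all four. We determine the cost of such meetings.

Our contributions:

- For every fixed $s$, we find the leading term of the number of factors needed to prescribe any $s$ columns (Theorem 1).
- We show that the perfect shuffle asymptotically uses at least $4/3$ times the optimal number for two columns (Theorem 2).
- For large blocks, we treat arbitrary input vectors. The leading constant is still $2-1/s$ for $s\le3$, and it stays below $2$ for every fixed $s$ (Theorem 3). At fixed relative accuracy it is $2-\Theta(1/s)$ (Theorem 4).
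- For two vectors and every fixed depth $m\ge3$, we find the largest dimension up to a constant factor (Theorem 5).

## 2. Orthogonal $\mathcal{GS}$-matrices

Throughout, $b,r\ge2$, $n=rb$, $1\le s\le n$, and $k=\log_b n$, which need not be an integer. Fixed permutation matrices $P_1,\dots,P_{m+1}$ define a *class of depth $m$*. It consists of all products

$$Q=P_{m+1}B_mP_m\cdots B_1P_1,$$

where each $B_t$ is block-diagonal with $r$ blocks from $O(b)$.

A *frame* is a matrix $X\in\mathbb R^{n\times s}$ with $X^\top X=I_s$. For an $s$-element set $I$, let $E_I$ be the frame whose columns are $e_i$, $i\in I$, in increasing order.

**Definition 1.** A class is *$s$-transitive* if for all frames $X,Y$ it contains $Q$ with $QX=Y$. It *prescribes $s$ columns* if this holds for all $Y$ and all $X$ of the form $E_I$. Either property holds *up to error $\varepsilon$* if we only require $\|QX-Y\|_F\le\varepsilon$.

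We view a class as a network. Each block of $B_t$ receives $b$ wires of level $t-1$ and emits $b$ wires of level $t$. Levels $0$ and $m$ are the inputs and outputs. A wire of level $t$ is joined by paths to at most $b^t$ inputs, its *ancestors*, and to at most $b^{m-t}$ outputs, its *descendants*.

Given $Q,X,Y$, propagate $X$ forward through the factors and $Y$ backward through their transposes. Let $z_w,z'_w\in\mathbb R^s$ be the resulting rows at wire $w$. Summing over any one level gives

$$\sum_w\|z_w\|^2=\sum_w\|z'_w\|^2=s,\qquad \sum_w\|z_w-z'_w\|^2=\|QX-Y\|_F^2. \tag{1}$$

We also use a standard fact about matrices of equal size:

$$Z'=OZ\text{ for some orthogonal }O\iff Z^\top Z=Z'^\top Z'. \tag{2}$$

**Proposition 1.** *The following are equivalent: some choice of real blocks gives a product without zero entries; the class prescribes one column; the class is 1-transitive.*

*Proof.* Each property implies that every input is joined to every output by a path. Given such paths, all-ones blocks produce a dense matrix, and the case $s=1$ of Lemma 3 below gives 1-transitivity. ∎

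By the density theorem of Gorbunov et al. [2024], the least depth for $s=1$ is therefore $\lceil k\rceil$, attained by the perfect shuffle.

> **Question.** How many factors, and which permutations, are needed for $s\ge2$?

## 3. Prescribing $s$ columns

**Theorem 1.** *The least depth $m_s$ of a class that prescribes $s$ columns satisfies*

$$\Big(2-\frac1s\Big)k-2-\log_b(s^2k)\ \le\ m_s\ \le\ \Big(2-\frac1s\Big)k+33s+32s^2\log_b(k+1).$$

*In particular, $m_s=(2-1/s+o(1))k$, uniformly in $b$, whenever $k\to\infty$ and $s^2\log k=o(k)$.*

### 3.1 Lower bound

We prove a version that tolerates error.

**Proposition 2.** *For every $s$ there is $\kappa_s$ with the following property. Suppose a class of depth $m$ prescribes $s$ columns up to error $\varepsilon\ge0$, and $\delta=\kappa_s\varepsilon^2\le1/8$. Then, with $L=\lfloor2\delta(m+1)\rfloor$,*

$$\binom ns^2\le nb^m\big(m\,b^{m+1+L}\big)^{s-1}. \tag{3}$$

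*Proof.* Fix $U\in SO(s)$ with all square minors nonzero. It exists because each minor is an analytic function on the connected manifold $SO(s)$ and is nonzero at some signed permutation matrix.

Given $s$-element sets $I,J$, take $X=E_I$, $Y=E_JU$, and $Q$ with $\|QX-Y\|_F\le\varepsilon$. Let $p(w)$ count the ancestors of $w$ in $I$, and let $p'(w)$ count its descendants in $J$. Call $w$ *light* if $p(w)+p'(w)\le s$.

*Light wires carry little mass.* The row $z_w$ is supported on $p(w)$ coordinates, while $z'_w$ lies in the span of $p'(w)$ rows of $U$. For a light wire these two subspaces intersect trivially. Indeed, a combination of $p'$ rows of $U$ that vanishes in $s-p\ge p'$ columns is zero, by the choice of $U$. There are finitely many such pairs of subspaces, so there is $\kappa_s$ with

$$\|z_w\|^2\le\kappa_s\|z_w-z'_w\|^2\qquad\text{for every light }w.$$

*Some path has few light wires.* Start at a uniformly random input in $I$. Leave each block along a wire chosen with probability proportional to $\|z_w\|^2$. Blocks preserve the sum of squared row norms, so the resulting path $w_0,\dots,w_m$ visits $w$ with probability $\|z_w\|^2/s$.

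By (1), each $w_t$ is light with probability at most $\delta$. The probability that an endpoint is light is at most $1/4$. By Markov's inequality, the probability of more than $L$ light wires is at most $1/2$. Fix a path for which neither event occurs.

*This path nearly determines $I$ and $J$.* Along it, $p$ is nondecreasing and $p'$ is nonincreasing. Since the endpoints are not light, $(p,p')$ starts at $(1,s)$ and ends at $(s,1)$.

Order $I$ as $i_1=w_0,i_2,\dots,i_s$ by the first levels $0=t_1<t_2\le\dots\le t_s$ at which its elements are ancestors. Order $J$ as $j_1,\dots,j_s=w_m$ by the last levels $t'_1\le\dots\le t'_s=m$ at which its elements are descendants.

If $a<s$ and $t'_a<t<t_{a+1}$, then $p(w_t)\le a$ and $p'(w_t)\le s-a$, so $w_t$ is light. Hence

$$t'_a\ge t_{a+1}-1-L.$$

The network has $nb^m$ paths, and the path determines $i_1$ and $j_s$. For each $a<s$ there are at most $m$ choices of $t=t_{a+1}$. Then $i_{a+1}$ is one of at most $b^t$ ancestors of $w_t$. Likewise, $j_a$ is one of at most $b^{m-t+1+L}$ descendants of $w_{\max(0,t-1-L)}$. Every pair $(I,J)$ arises from such choices, which proves (3). ∎

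Using $\binom ns\ge(n/s)^s$ and taking logarithms in (3), we obtain

$$(1+2\delta)(m+1)\ge(2-1/s)k-\log_b(s^2m).$$

For $\varepsilon=0$ and $m<2k$ this gives the lower bound in Theorem 1. For $m\ge2k$ that bound is trivial.

### 3.2 Construction

A *layer* applies arbitrary orthogonal matrices to fixed disjoint groups of at most $b$ coordinates. Any collection of at most $r$ such groups can be padded to a partition into $r$ blocks of size $b$. So a layer whose groups all have size $b$ costs one factor.

Any layer costs at most two factors. To see this, merge groups while two of them have total size at most $b$. Afterwards all but at most one exceed $b/2$, so at most $2r$ remain. Fixed permutations cost nothing.

**Lemma 1.** *On $g\ge2$ coordinates, a fixed sequence of $2s\lceil\log_b g\rceil$ layers can map any $Z\in\mathbb R^{g\times s}$ to any $Z'$ with the same Gram matrix.*

*Proof.* By (2), $Z'=OZ$. Let $F$ be an orthonormal basis of the column space of $Z$, with $\rho\le s$ columns. For $\ell=1,\dots,\min(s,g)$, place a $b$-ary tree of groups on coordinates $\ell,\dots,g$. For $\ell\le\rho$, tree $\ell$ gathers the $\ell$-th column into $e_\ell$, which is possible because that column is by then orthogonal to $e_1,\dots,e_{\ell-1}$. The remaining trees act as the identity. This maps $F$ to $[e_1,\dots,e_\rho]$. A mirrored copy maps the latter to $OF$. ∎

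The *butterfly* on $\mathbb Z_b^d$ has $d$ layers. Layer $t$ groups the words that differ only in digit $t$. Put

$$S=\{u\in\{0,\dots,b-1\}^d: u_1+\dots+u_d\le s-1\},\qquad |S|\le(d+1)^{s-1}.$$

**Lemma 2.** *For any $c\in\mathbb Z_b^d$, the butterfly can map any $b^d\times s$ matrix to one whose nonzero rows lie in $c+S$.*

*Proof.* Translations preserve the groups, so assume $c=0$. We arrange that after $t$ layers, row $u$ vanishes in its first $\min(s,u_1+\dots+u_t)$ entries.

The rows in a group of layer $t+1$ share their first $t$ digits, and hence share these zero columns. A QR decomposition of the remaining columns makes row $u$ vanish in $u_{t+1}$ further columns, or in all that remain. After $d$ layers, all rows outside $S$ vanish. ∎

*Proof of the upper bound in Theorem 1.* Set

$$g=2s(\lfloor k\rfloor+1)^{s-1},\qquad \lambda=4s\lceil\log_b(gb)\rceil.$$

Since $2s\le(k+1)^s$, we have $\lambda\le8s+8s^2\log_b(k+1)$. If $n<gb$, Lemma 1 alone gives depth at most $\lambda$.

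Otherwise let $d\le k$ be the largest integer with $gb^d\le n$. Split the coordinates into *cells* indexed by $v\in\mathbb Z_b^d$, each of size between $g$ and $gb$. Write $(v,j)$ for the $j$-th coordinate of cell $v$. For $j\le g$, *track $j$* consists of the coordinates $(v,j)$ over all $v$. A *local stage* runs Lemma 1 in all cells in parallel and costs at most $\lambda$ factors.

*Step 1: the inputs meet.* Fix $s$ disjoint segments of $\lfloor d/s\rfloor$ digit positions. Let the $\ell$-th column of $X=E_I$ be supported in cell $v^\ell$. Choose a word $c$ that agrees with $v^\ell$ on segment $\ell$ for every $\ell$.

A local stage moves column $\ell$ to the coordinate $(v^\ell,\ell)$. Track $\ell$ then runs only the butterfly layers for digits outside segment $\ell$, moving this column to $(c,\ell)$. The tracks run in parallel. We obtain a product $A$ of at most $\lambda+d-\lfloor d/s\rfloor$ factors with $AX$ supported in cell $c$.

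*Step 2: the target is gathered in the same cell.* By a QR decomposition in each cell, a local stage moves $Y$ onto tracks $1,\dots,s$. Apply Lemma 2 on each of these tracks. The nonzero rows now lie at $(c+u,\ell)$ with $u\in S$ and $\ell\le s$.

Fix an injection $\iota:S\times\{1,\dots,s\}\to\{1,\dots,g\}$. Another local stage moves row $(c+u,\ell)$ to $(c+u,\iota(u,\ell))$. Now apply the permutation

$$(v,\iota(u,\ell))\mapsto(v-u,\iota(u,\ell)),$$

which fixes all other coordinates and does not depend on $c$. We obtain a product $A'$ of at most $2\lambda+d$ factors with $A'Y$ supported in cell $c$.

*Step 3: the two frames are matched.* A local stage $M$ maps $AX$ to $A'Y$, so $Q=A'^\top MA$ maps $X$ to $Y$. None of the groups or permutations depended on $I$ or $Y$. The depth is at most

$$2d-\lfloor d/s\rfloor+4\lambda\le(2-1/s)k+1+4\lambda. \qquad∎$$

**Remark.** With arbitrary, possibly singular, blocks, depth $k+1+3\lambda$ suffices. Put column $\ell$ on track $\ell$ and copy it to every cell with a butterfly of all-ones blocks. Each cell then produces its part of $Y$ from an SVD, using two local stages and one diagonal factor. Thus the extra $(1-1/s)k$ factors come from the constraint on the blocks.

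## 4. Comparison to the perfect shuffle

The perfect shuffle $P_{(r,n)}$ sends position $i\in\{0,\dots,n-1\}$ to $(i\bmod r)\,b+\lfloor i/r\rfloor$.

**Theorem 2.** *Let $P_2=\dots=P_m=P_{(r,n)}$, with $P_1,P_{m+1}$ arbitrary. If the class prescribes two columns up to error $1$, then*

$$r<2b^{\lfloor(m-1)/2\rfloor}.$$

*In particular $m>2k-3$, and $m\ge2k-1$ when $k$ is an integer.*

*Proof.* Put $h=\lfloor(m-1)/2\rfloor$ and suppose $2b^h\le r$. Number the blocks modulo $r$. Block $u$ feeds blocks $ub,\dots,ub+b-1$. After $j$ shuffles it therefore reaches the cyclic interval $ub^j,\dots,ub^j+b^j-1$.

Let $I$ contain one input from each of blocks $0$ and $1$ of $B_1$. Their intervals after $h$ shuffles are disjoint, so no wire of level $h+1$ has both as ancestors.

Let $J$ contain one output from each of blocks $0$ and $\lfloor r/2\rfloor$ of $B_m$. Since $m-h-2\le h$, the descendants of a wire of level $h+1$ lie in an interval of at most $b^h\le\lfloor r/2\rfloor$ blocks. So they do not include both outputs.

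Take $X=E_I$ and $Y=E_JU$, with $U$ the rotation by $\pi/4$. At level $h+1$, each $z_w$ lies on a coordinate axis and each $z'_w$ lies on a diagonal. Hence $\langle z_w,z'_w\rangle\le\|z_w\|\|z'_w\|/\sqrt2$. By (1) and Cauchy–Schwarz, every $Q$ in the class has

$$\|QX-Y\|_F^2\ge4-2\sqrt2>1. \qquad∎$$

Transposing this example gives the same result for the inverse shuffle.

## 5. Choosing permutations for arbitrary vectors

### 5.1 A criterion for transitivity

Call two blocks in consecutive factors *linked* if at least $s$ wires join them. A *hub* for an input set $I$ and an output set $J$ is a block that is reached along links from the first block of every input in $I$, and that reaches along links the last block of every output in $J$.

**Lemma 3.** *Let $D=s(s+1)/2$. If all nonempty $I,J$ with $|I|+|J|\le D+1$ have a hub, the class is $s$-transitive. For $s=2$, it suffices to have hubs when $|I|,|J|\le2$.*

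*Proof.* Let $x_i^\top$ and $y_j^\top$ be the nonzero rows of frames $X$ and $Y$. The pointed polyhedral cone

$$\Big\{(\alpha,\beta)\ge0:\ \sum_i\alpha_ix_ix_i^\top=\sum_j\beta_jy_jy_j^\top\Big\}$$

contains the all-ones vector. Write that vector as a sum of nonzero vectors on extreme rays.

Each summand has minimal support. There are $D$ equations, so its supports $I,J$ satisfy $|I|+|J|\le D+1$, and both are nonempty. If one is a singleton, all the rows involved are parallel, and minimality makes the other a singleton too. For $s=2$ this gives $|I|,|J|\le2$.

For each summand, send the matrix $\alpha_ix_ix_i^\top$ along links from input $i$ to the hub. Send $\beta_jy_jy_j^\top$ from the hub to output $j$. After adding over summands, each link carries a positive semidefinite $s\times s$ matrix, input $i$ carries $x_ix_i^\top$, and output $j$ carries $y_jy_j^\top$. At every block, the incoming and outgoing totals agree.

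Write the matrix on each link as a sum of $s$ terms $zz^\top$, and place these vectors on $s$ of its wires. Put the rows of $X$ and $Y$ on the inputs and outputs, and zero on all other wires. Every block now has equal incoming and outgoing Gram matrices, so (2) supplies its orthogonal matrix. ∎

Links can be specified by directed graphs $\Gamma_1,\dots,\Gamma_{m-1}$ on a set $V$. Suppose $r\le|V|\le2r$ and all in- and out-degrees are at most $b/(2s)$. Map $V$ onto the $r$ blocks with fibres of size at most two. For each edge of $\Gamma_t$, join the corresponding blocks of $B_t$ and $B_{t+1}$ by $s$ wires. No block uses more than $b$ wires on either side, and the unused wires can be matched arbitrarily.

### 5.2 Shuffles with several lanes

Fix an integer $\sigma\ge1$, assume $b\ge4s\sigma$, and set

$$q=\lfloor b/(2s\sigma)\rfloor,\qquad h=\lceil(\log_q r)/\sigma\rceil.$$

Let $V$ consist of words with $\sigma$ *lanes* of $h$ digits each. Choose alphabets of size at most $q$ so that $r\le|V|\le2r$. Explicitly, if $q^j<r\le q^{j+1}$, use $j$ alphabets of size $q$, one of size $\lceil r/q^j\rceil$, and the rest of size one.

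An edge of $\Gamma_t$ either keeps a word or changes digit number $t\bmod h$ in any one lane. All degrees are at most $\sigma q\le b/(2s)$. Let $\mathcal L_\sigma$ be the resulting class of depth

$$m=(2\sigma-1)h+1\le(2-1/\sigma)\log_q r+2\sigma. \tag{4}$$

For fixed $s,\sigma$ and $b,k\to\infty$, this is $(2-1/\sigma+o(1))k$.

**Theorem 3.** *If $\sigma=\lfloor(s^2+s+2)/4\rfloor$ and $b\ge4s\sigma$, then $\mathcal L_\sigma$ is $s$-transitive. Consequently, for $s\le3$ the least depth of an $s$-transitive class is $(2-1/s+o(1))k$ as $b,k\to\infty$.*

*Proof.* Any $h$ consecutive steps can overwrite one lane. Given $\sigma$ starting words, form the word whose lane $\ell$ is copied from the $\ell$-th of them. Each starting word reaches it in $(\sigma-1)h$ steps. It reaches every word in the remaining $\sigma h$ steps.

Thus $I,J$ have a hub whenever $|I|\le\sigma$. The same argument run backward handles $|J|\le\sigma$. Since $\sigma=\lfloor(D+1)/2\rfloor$, Lemma 3 applies. For $s\le3$ we have $\sigma=s$, and (4) matches the lower bound of Theorem 1. ∎

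If a small error is allowed, a number of lanes linear in $s$ is enough. We measure error relative to $\|Y\|_F=\sqrt s$.

**Theorem 4.** *Let $0<\eta<1$.*

*(a) If $\sigma=\lceil s/\eta^2\rceil$ and $b\ge4s\sigma$, then $\mathcal L_\sigma$ is $s$-transitive up to error $\eta\sqrt s$.*

*(b) Every class that prescribes $s$ columns up to error $\eta\sqrt s$ has $m\ge(2-C/s)k-C$, where $C$ is an absolute constant.*

*Proof.* (a) Sample $i_1,\dots,i_\sigma$ independently with probabilities $\|x_i\|^2/s$, and put

$$G=\frac s\sigma\sum_{\ell=1}^{\sigma}\frac{x_{i_\ell}x_{i_\ell}^\top}{\|x_{i_\ell}\|^2}.$$

Then $\mathbb EG=I_s$ and $\mathbb E\|G-I_s\|_F^2=s(s-1)/\sigma$.

As in Theorem 3, each sample has a hub in factor $(\sigma-1)h+1$ that reaches all outputs. Send each term of $G$ from its input to this hub, weighted by the probability of the sample. Input $i$ sends $x_ix_i^\top$ in total. Hub $v$ receives $\pi_vG_v$, where $\pi_v$ is its probability and $G_v$ is the conditional mean of $G$ given $v$. From $v$, send $\pi_vy_jy_j^\top$ to every output $j$, for a total of $\pi_vI_s$.

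Assign vectors to wires and choose the blocks other than the hubs as in Lemma 3. By (2), the block at $v$ can be chosen to make squared error

$$\pi_v\|G_v^{1/2}-I_s\|_F^2\le\pi_v\|G_v-I_s\|_F^2.$$

By (1) and Jensen's inequality, $\|QX-Y\|_F^2\le s(s-1)/\sigma\le\eta^2s$.

(b) For a small absolute $c>0$ and all $s\ge1/c$, there is $U\in O(s)$ whose submatrices with at most $cs$ rows and columns have norm at most $1/2$. Indeed, for Haar $U$ and fixed unit vectors $x,y$, we have $\Pr(|x^\top Uy|>1/4)\le2e^{-s/32}$. Take a union bound over supports and $1/4$-nets on their unit spheres, which involve at most $(9e/c)^{2cs}$ pairs.

Put $a=\lfloor cs\rfloor+1$ and suppose

$$n\,2^s\big(b^{\lceil m/2\rceil}/n\big)^a<1.$$

A union bound over the wires of level $\lfloor m/2\rfloor$, with $I$ uniformly random, gives an $s$-set $I$ containing fewer than $a$ ancestors of each wire. In the same way, some $s$-set $J$ contains fewer than $a$ descendants of each.

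For $X=E_I$ and $Y=E_JU$, all wires at this level satisfy $\langle z_w,z'_w\rangle\le\|z_w\|\|z'_w\|/2$. Then (1) gives $\|QX-Y\|_F^2\ge s$, a contradiction. Hence $\lceil m/2\rceil\ge k-(k+s)/a$, which proves the claim with $C=2/c+1$. For $s<1/c$ the claim is trivial. ∎

### 5.3 Two vectors at fixed depth

**Theorem 5.** *Fix $m\ge3$. As $b\to\infty$, the largest $n$ admitting a 2-transitive class of depth $m$ is $\Theta_m(b^{(2m+1)/3})$. For the perfect shuffle, $n<2b^{\lfloor(m+1)/2\rfloor}$.*

*Proof.* Inequality (3) with $s=2$ and $\varepsilon=0$ gives $n^3\le16\,m\,b^{2m+1}$. The claim about the perfect shuffle is Theorem 2.

For the construction, take $d=2(m-1)$, $q=\lfloor(b/4)^{1/3}/d\rfloor$, $V=\{1,\dots,q\}^d$ and $r=q^d$. In every $\Gamma_t$, join words at Hamming distance at most three. The degrees are at most $(dq)^3\le b/4$, and $n=bq^d$ has the required order.

Let $t=\lfloor(m-1)/2\rfloor$ and $t'=\lceil(m-1)/2\rceil$. The numbers $a=d-3t$ and $a'=d-3t'$ are nonnegative because $m\ge3$, and $2a+2a'=d$. Given two starting words and two final words, split the positions into sets of sizes $a,a,a',a'$. Copy the digits in each set from the corresponding word.

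The resulting word is within distance $3t$ of both starting words and within $3t'$ of both final words. It is therefore a hub in $B_{t+1}$, and Lemma 3 applies. ∎

## 6. Application to orthogonal fine-tuning

Consider a layer $x\mapsto(QW^0)^\top x$ with $Q$ in an $s$-transitive class. On any $s$ inputs, it can reproduce the outputs of any unrestricted orthogonal update. To see this, apply Definition 1 to an orthonormal basis of the span of those inputs.

The choice of permutations already matters at moderate sizes. Take $b=32$ and $r=183$, so $n=5856$. Index the blocks of four consecutive factors by the points, lines, points and lines of the projective plane of order $13$. Give each incidence two wires, which uses $28$ wires on each side of a block. Any two points lie on a line, and that line meets every line. By Lemma 3, this four-factor class is 2-transitive. By Theorem 2, four factors with the perfect shuffle and $b=32$ fail for every $r\ge64$.

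## 7. Related work

The $\mathcal{GS}$ class extends Monarch matrices [Dao et al., 2022]. Its density theorem [Gorbunov et al., 2024] is the closest earlier result, and (3) reduces to its lower bound when $s=1$. Aliev and Rakhuba [2026] study the geometry of the class and its three-factor orthogonal representations.

When the $s$ columns occupy positions fixed in advance, the problem is parallel QR decomposition. For $b=2$ and fixed $s$, that takes only $(1+o(1))\log_2n$ steps [Modi and Clarke, 1984; Cosnard et al., 1986]. Lemma 2 adapts this greedy elimination to a butterfly. Lemma 1 is the standard tree construction; compare Aaronson and Arkhipov [2013, Theorem 45 of the arXiv version].

The passage from nonzero minors to a bound on supports is the uncertainty principle used by Tao [2005]. The extreme-ray step in Lemma 3 is Carathéodory's argument, familiar from quantum measurements [Davies, 1978]. The net argument in Theorem 4 is also standard.

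The constants $3/2$ and $2-1/s$ appear in Groenland et al. [2022] for a different quantity. They count the transpositions needed to move $s$ tokens from fixed positions, with the second constant arising as a lower bound for star transpositions. Our bound concerns depth and comes from mixing the vectors.

## 8. Conclusion

For fixed $s$, prescribing any $s$ columns asymptotically costs $2-1/s$ times the depth needed for density. The perfect shuffle attains this only for $s=1$.

Two cases of exact transitivity remain open. For $s\ge4$ and large blocks, we only place the constant between $2-1/s$ and $2-1/\lfloor(s^2+s+2)/4\rfloor$. For bounded $b$, we do not determine it even when $s=2$. Our constructions use all of $O(b)$ in each block, which is more than the Cayley transform covers, and we have not tested their effect on training.
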